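# Limits on Efficient Maximin-share Guarantees for XOS Valuations, and Fractional Allocations That Exceed Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Akrami, Mehlhorn, Seddighin and Shahkarami showed that $n$ agents with fractionally subadditive (XOS) valuations always have a fractional allocation worth $1/4$ of each maximin-share (MMS). They also obtained a lottery that is $1/4$-MMS ex-ante and $1/8$-MMS ex-post. We ask how far such guarantees can be improved.

We first prove a lower bound. An algorithm that is $\alpha$-MMS ex-ante and $\beta$-MMS ex-post needs exponentially many value, demand and clause queries whenever $\alpha+(1-1/n)\beta>1$. This holds even for identical valuations and small items. In particular, polynomially many queries cannot guarantee a fractional allocation with ratio $n/(2n-1)+\varepsilon$.

We then show that this barrier is computational. For a very small absolute constant $c>0$, every XOS instance has a fractional $(1/2+c)$-MMS allocation. If no item is worth more than $c/2$ of any agent's share, there is an integral $(1/2+c/2)$-MMS allocation. For sufficiently many agents, finding either allocation takes exponentially many queries.

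## 1 Introduction

Suppose that a set $\mathcal M$ of $m$ indivisible items is to be divided among a set $\mathcal N$ of $n$ agents. The *maximin-share* of agent $i$ is the value she can secure by splitting the items into $n$ bundles and taking the worst one [5]:
$$\mathsf{MMS}_i=\max_{(P_1,\dots,P_n)}\ \min_k\ v_i(P_k).$$
An allocation is $\alpha$-MMS if every agent $i$ gets value at least $\alpha\,\mathsf{MMS}_i$. We consider XOS valuations, which are maxima of nonnegative additive functions called *clauses*.

For this class no deterministic guarantee can exceed $1/2$ [12]. The example behind this bound has large items, and it does not survive randomization or the splitting of items. Akrami, Mehlhorn, Seddighin and Shahkarami [2] studied both relaxations. They valued a fractional bundle by its best clause and proved that the best guarantee for fractional allocations lies between $1/4$ and $3/4$. By rounding a half-integral allocation, they obtained a lottery that is $1/4$-MMS in expectation (*ex-ante*) and $1/8$-MMS in every outcome (*ex-post*). They asked for better simultaneous guarantees, and for guarantees that can be computed efficiently.

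Several constants have since improved, as Table 1 shows. Deterministic guarantees also apply to fractional allocations.

| Allocation type | Known guarantee | Known upper bound |
|---|---|---|
| Deterministic | $5/16$ [14]; tends to $1/3$ for large $n$ [10] | $1/2$ [12] |
| Fractional | as for deterministic | $1-1/e$ |
| Randomized, ex-ante only | $1-1/e$ [7, 9] | $1-1/e$ |

*Table 1: MMS guarantees for XOS valuations. The bound $1-1/e$ comes from the standard instance on the items $[n]^n$, in which each clause of agent $i$ counts the items with a given $i$-th coordinate (see [1]). One clause per agent covers a $1-(1-1/n)^n$ fraction of the items.*

These bounds leave room for an efficient algorithm that is $(1-1/e)$-MMS ex-ante and $1/2$-MMS ex-post. They also leave open whether $1/2$ remains a barrier when items are small or divisible. We resolve both points.

### 1.1 Our Results and Techniques

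#### A lower bound for algorithms

We use the usual oracles: value queries, demand queries, and clause (XOS) queries. For algorithms that make polynomially many queries, the ex-ante and ex-post ratios can add up to at most $1+1/n$.

**Theorem 1.1.** *Let $n\ge2$, $\varepsilon\in(0,1)$ and $\alpha,\beta\in[0,1]$ satisfy*
$$\alpha+(1-1/n)\beta\ge1+\varepsilon,$$
*and let $m\ge 6n/\varepsilon$ be a multiple of $n$. Consider the instances with identical XOS valuations in which no item is worth more than $12n/(\varepsilon m)$ times the maximin-share. Any randomized algorithm that is $\alpha$-MMS ex-ante and $\beta$-MMS ex-post on these instances makes at least*
$$\frac{\varepsilon}{6n}\exp\Big(\frac{\varepsilon^2m}{18n}\Big)-n$$
*value, demand and clause queries in the worst case. This holds even if it may output fractional allocations.*

Thus an efficient algorithm with the optimal ex-ante ratio $1-1/e$ cannot have an ex-post ratio above $1/e$ for all $n$. Taking $\alpha=\beta$ shows that no efficient algorithm guarantees more than $n/(2n-1)$ with a single allocation, integral or fractional.

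The proof hides the maximin partition behind two families of visible clauses. It adapts the planting argument of Badanidiyuru, Dobzinski and Oren [4] for maximization under a cardinality constraint. The visible part resembles Feige's example separating the maximin-share from its ex-ante analogue [8].

#### Allocations beyond the lower bound

Our main technical result shows that better allocations nevertheless exist.

**Theorem 1.2.** *There is an absolute constant $c\in(0,1/2)$ such that every instance with XOS valuations has a fractional $(1/2+c)$-MMS allocation.*

**Corollary 1.3.** *Suppose that the valuations are XOS and that $v_i(\{g\})\le (c/2)\,\mathsf{MMS}_i$ for all agents $i$ and items $g$. Then an integral $(1/2+c/2)$-MMS allocation exists. For every fixed $n\ge1/c$, finding one requires $\exp(\Omega(m))$ value, demand and clause queries in the worst case.*

So the upper bound of $1/2$ in [12] needs large items. For small items, the best ratio that always exists is strictly greater than the best ratio that can be found efficiently. Our constant $c$ is extremely small, and we do not improve the deterministic guarantee for items of arbitrary size.

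Theorem 1.2 is false for the anyprice share, the fractional relaxation of the maximin-share (Observation 4.10). Its proof must therefore use that an agent's $n$ bundles are disjoint, and not merely that one of them is cheap under every price vector.

We use a potential that is a sum over items and whose marginals certify feasible shares. Li and Sun [14] use this scheme with a different potential. Ours beats $1/2$ by a constant unless almost all agents can be almost fully satisfied. Most of the work goes into serving the last few agents in that case.

### 1.2 Further Related Work

**Deterministic guarantees.** Ghodsi et al. [12] introduced truncated welfare maximization and obtained $1/5$-MMS. Refinements gave $3/13$ [2] and $4/17$ [9], before the results in Table 1. We reuse their exchange argument in Lemma 4.1. Feige and Rashkovits [11] obtain a quarter of the anyprice share for arbitrary entitlements.

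**Best-of-both-worlds fairness.** For additive valuations, Babaioff, Ezra and Feige [3] combine ex-ante proportionality with ex-post $1/2$-MMS. Feige [8] adds an ex-ante guarantee for the maximum expectation share to any ex-post MMS guarantee for subadditive valuations.

**Query lower bounds.** Chen et al. [6] also use planted XOS instances against these three oracles, in their study of weighted Nash welfare and max-min allocation.

## 2 Preliminaries

For vectors $w,x\in\mathbb R_{\ge0}^{\mathcal M}$ we write $w(x)=\sum_g w(g)x(g)$, and we identify sets with their indicator vectors. A *fractional allocation* consists of nonnegative vectors $x_i$ with $\sum_ix_i\le\mathbf 1$. As in [2], $v_i(x_i)$ is the maximum of $u(x_i)$ over the clauses $u$ of $v_i$. Leftovers can be distributed arbitrarily.

**Queries.** A value query returns $v_i(S)$. A clause query returns a clause attaining $v_i(S)$. A demand query at prices $p\ge0$ returns a set maximizing $v_i(S)-p(S)$. Ties are broken by a fixed order.

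**Theorem 2.1** ([3]). *For additive valuations, every fractional allocation can be turned into a lottery over integral allocations with the same expected values. In every outcome, each agent gets at least her fractional value minus her largest value for a single item.*

**Options.** In proving Theorem 1.2 we may remove the agents with share zero, since this does not decrease the other shares. We then scale so that $\mathsf{MMS}_i=1$ for all $i$, and fix a maximin partition for each agent.

For each bundle $B$ of this partition, take a clause attaining $v_i(B)$, restrict it to $B$, and scale it down to total weight one. We call the resulting probability vector $w$ an *option* of agent $i$, and write $B(w)=B$. Each agent has $n$ options, their bundles partition $\mathcal M$, and $v_i(x)\ge w(x)$ for each of them.

An *assignment* for a set of agents gives each of them one of her options $w_i$ and a fractional bundle $x_i$, with $\sum_i x_i\le\mathbf 1$. The *score* of agent $i$ is $w_i(x_i)$.

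**Distances.** Let $d(w,w')=\max_{P\subseteq\mathcal M}(w(P)-w'(P))$ be the total variation distance. Two options are *$\eta$-close* if their distance is at most $\eta$, and *$\eta$-far* otherwise. If they are $\eta$-close, then $|w(x)-w'(x)|\le\eta$ for all $x\in[0,1]^{\mathcal M}$. In particular, $w'(B(w))\ge1-\eta$.

Different options of one agent are at distance $1$. Hence, for $\eta<1/2$, the $\eta$-close pairs form a matching between the options of any two agents $a$ and $b$. Let $D_\eta(a,b)$ be the number of unmatched options on either side.

**Lemma 2.2.** *For options $w,w'$ at distance $d$, there is $\varphi\in[2/5,3/5]^{\mathcal M}$ with $w(\varphi)=w'(\mathbf 1-\varphi)=1/2+d/20$.*

*Proof.* Take $P$ with $w(P)-w'(P)=d$, and put $\varphi=\frac12+\frac1{10}\big(\mathbf 1_P-\frac{w(P)+w'(P)}2\big)$. ∎

## 3 A Trade-off Between Ex-ante and Ex-post Guarantees

In this section we prove Theorem 1.1.

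**Proof idea.** One family of clauses gives almost a $\beta$ fraction of the share from very few items. One further clause values all items equally. Together they make the maximin bundles unattractive at any prices the algorithm is likely to try. The ex-post requirement makes the first family useless, so all agents must use the uniform clause, and its total value is too small.

Put $\xi=\varepsilon/6$, $s=m/n$, $k=\lfloor\xi s\rfloor$, $b=\beta-\xi$ and
$$\rho=1-(1-1/n)b+3\xi .$$
The hypotheses give $b\ge5\xi$, $\ \xi s/2\le k\le\xi s$, and $0<\rho\le\alpha-2\xi$.

Let $(P_1,\dots,P_n)$ be a uniformly random partition of the items into sets of size $s$. The common valuation $v$ has the following clauses, listed in tie-breaking order:

- for every set of $k$ items, a *small* clause with weight $bs/k$ on each of them;
- a *uniform* clause with weight $\rho$ on every item;
- for every $j$, a *hidden* clause with weight $1$ on each item of $P_j$.

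We have $\mathsf{MMS}\ge s$ and $5\le bs/k\le12/\varepsilon$, so the items are as small as the theorem requires. Let $v_0$ be the valuation without the hidden clauses.

Call $\pi\in[0,1]^{\mathcal M}$ *balanced* if $\pi(P_j)<\pi(\mathcal M)/n+\xi s$ for all $j$. By Hoeffding's inequality for sampling without replacement [13], a fixed vector is unbalanced with probability at most $ne^{-2\xi^2s}$.

**Lemma 3.1.** *If $\pi=(\mathbf 1-p)^+$ is balanced, the demand query at prices $p$ has the same answer for $v$ and $v_0$. If $S$ is balanced, the same holds for the value and clause queries at $S$.*

*Proof.* The best profit under the $j$-th hidden clause is $\pi(P_j)$. Let $X=\{g:p(g)\le1\}$. If $X$ is empty, hidden clauses give every nonempty set a negative profit and do not affect the demand. Otherwise we show that a visible clause earns strictly more than every hidden clause.

If $|X|\le k$, a small clause earns at least $4|X|>\pi(P_j)$.

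If $|X|>k$, a small clause earns at least $(b-\xi)s$, and the uniform clause earns at least $\pi(\mathcal M)-(1-\rho)m$. Averaging these with weights $1-1/n$ and $1/n$ gives at least $\pi(\mathcal M)/n+2\xi s>\pi(P_j)$.

For a nonempty $S$, apply this argument with price $0$ on $S$ and prohibitive prices elsewhere. The best profit of each clause is then its value on $S$. For the empty set, the tie-breaking order returns a visible clause. ∎

**Lemma 3.2.** *Every balanced fractional bundle $x$ satisfies $v(x)\le\max\{bs,\rho\,x(\mathcal M)\}$.*

*Proof.* This is clear for the visible clauses. Since
$$(1-\rho)\,x(\mathcal M)/n\le(1-\rho)s=(1-1/n)bs-3\xi s,$$
a hidden clause gives less than
$$x(\mathcal M)/n+\xi s\le(1-1/n)\,bs+\rho\,x(\mathcal M)/n .$$
The right side is a weighted average of $bs$ and $\rho\,x(\mathcal M)$. ∎

**Proof of Theorem 1.1.** Suppose that the algorithm makes at most $q$ queries. Fix its random bits and run it on $v_0$ for at most $q$ queries. The queries and any output bundles determine at most $q+n$ vectors, none of which depends on the hidden partition. They are all balanced except with probability at most $f=(q+n)ne^{-2\xi^2s}$.

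If they are all balanced, Lemma 3.1 shows that the run on $v$ is identical. The ex-post guarantee gives $v(x_i)\ge\beta s>bs$ for every $i$. By Lemma 3.2, $v(x_i)\le\rho\,x_i(\mathcal M)$, and so $\sum_iv(x_i)\le\rho m$.

In every case $v(x_i)\le s+x_i(\mathcal M)$, so $\sum_iv(x_i)\le2m$. The ex-ante guarantee therefore implies
$$\alpha m\le\rho m+2fm .$$
Since $\rho\le\alpha-2\xi$, we get $f\ge\xi$, which is the stated bound on $q$. ∎

By symmetry, the maximin-share is the same for all hidden partitions. The bound thus holds even if the algorithm is told its value.

## 4 Fractional $(1/2+c)$-MMS Allocations

In this section we prove Theorem 1.2. Fix
$$\ell=10^{-6},\qquad\eta_0=10^{-4}.$$
Let the *deficit* $h$ be the least integer such that some $n-h$ agents have an assignment with all scores at least $1-\ell$. If $h=0$ we are done, so assume $h\ge1$ throughout.

**Proof idea.** A potential argument gives every agent $1/2+\Omega(h/n)$, so the difficulty lies in the case $h\ll n$. There we distinguish three situations.

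1. Many agents have options far from those in use. Then the missing agents can be inserted directly (Section 4.1).
2. The agents have similar options that still differ at a very fine scale. Then enough pairs of agents can share a bundle (Section 4.2).
3. The agents agree even at the fine scale, apart from $O(h)$ options on average. Then we run the potential argument with only $O(h)$ agents free to choose, and its gain becomes a constant (Sections 4.3 and 4.4).

### 4.1 Inserting a Few Agents

**Lemma 4.1.** *Let $\delta,\varepsilon\in(0,1/10]$ and $Z\subseteq\mathcal N$. Take an assignment for $\mathcal N\setminus Z$ with all scores at least $1/2+\varepsilon$, and a set $R\subseteq\mathcal N\setminus Z$ of agents with scores at least $1-\delta/40$. Suppose that every agent of $Z$ has at least $1000(n-|R|)/(\delta\varepsilon)$ options that are $\delta$-far from all options assigned to $R$. Then $\mathcal N$ has an assignment with all scores at least $1/2+\min\{\delta,\varepsilon\}/40$.*

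*Proof.* Assume $Z\ne\emptyset$ and put $q=n-|R|$. Call the agents outside $Z$ *holders*. The hypothesis forces $q<n$, so holders exist. Let holder $j$ have option $w_j$ and bundle $y_j$, where we may assume $\sum_jy_j=\mathbf 1$. Give her the capacity $\kappa_j=1/2-\delta/20$ if $j\in R$, and $\kappa_j=\varepsilon/2$ otherwise. Put $\tau=1/2+\delta/20$.

*Good options.* Fix $i\in Z$, and let her have exactly $L$ far options. Say that her option $w$ *swallows* $j\in R$ if $w_j(B(w))>2/3$. Each $j$ is swallowed by at most one of her options, and each of the $n-L$ options that are not far swallows someone. So the far options swallow at most $L$ agents in total, and at least $L/2$ of them swallow at most one agent.

From these, discard the at most $2q/\varepsilon$ options with $w_j(B(w))>\varepsilon/2$ for some holder $j\notin R$. At least $400q/(\delta\varepsilon)$ options remain. Call them *good*.

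If a good option $w$ swallows $j$, take $\varphi$ from Lemma 2.2 for the pair $w,w_j$. If it swallows nobody, take $\varphi\equiv3/5$. In both cases, set $\varphi$ to zero outside $B(w)$. Then
$$w(\varphi)\ge\tau,\qquad w_j(\varphi)\le\min\{\kappa_j,\,w_j(B(w))\}\quad\text{for every holder }j. \tag{1}$$

*Transfers.* Choose options $w_i$ for $i\in Z$, and vectors $z_{ij}\ge0$ that $i$ takes from holder $j$, subject to
$$\sum_{i\in Z}z_{ij}\le y_j,\qquad\sum_{i\in Z}w_j(z_{ij})\le\kappa_j .$$
Make these choices so as to maximize $\sum_{i\in Z}\min\{\tau,w_i(\sum_jz_{ij})\}$.

For $i\in Z$ and a good option $w$ of hers, consider the following change. Agent $i$ switches to $w$ and takes the coordinatewise product $z_{ij}=\varphi y_j$ from each holder $j$. For $i'\ne i$, set $z_{i'j}$ to zero on $B(w)$, and multiply it elsewhere by $1-w_j(\varphi)/\kappa_j$. By (1), this is feasible and gives $i$ a score of at least $\tau$. Agent $i'$ loses at most
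$$w_{i'}(B(w))+\frac2\varepsilon\sum_jw_j(B(w))\,w_{i'}(z_{i'j}).$$

Summed over the good options of $i$, this is at most $3/\varepsilon$. Since $|Z|\le q$, some good option costs the other agents of $Z$ at most $3\delta/400$ in total. By maximality, the score of $i$ is already at least $\tau-3\delta/400\ge1/2+\delta/40$.

After the transfers, holders in $R$ keep at least $1/2+\delta/40$, and the other holders keep at least $1/2+\varepsilon/2$. ∎

**Lemma 4.2.** *Let $K_0=8\cdot10^8$. Either $\mathcal N$ has an assignment with all scores at least $1/2+10^{-6}$, or there is a set $T$ of at least $n-K_0h$ agents with $D_{\eta_0}(a,b)\le K_0h$ for all $a,b\in T$.*

*Proof.* Put $\delta=\eta_0/2$ and $K=K_0/2$. Fix an assignment for a set $S$ of $n-h$ agents with scores at least $1-\ell$. The assigned options are at pairwise distance at least $1-2\ell$. Hence, for every agent, $\delta$-closeness is a matching between her options and the members of $S$. Call her *loose* if at least $Kh$ of her options are unmatched.

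Two agents that are not loose have at least $n-2Kh$ common partners in $S$, and so they satisfy $D_{\eta_0}\le2Kh$. If fewer than $(K+2)h$ agents are loose, the others form the required set $T$.

Otherwise $S$ contains at least $(K+1)h$ loose agents. Every agent outside $S$ that is not loose then has at least $h$ loose partners in $S$. Let these agents replace distinct loose partners, each taking the partner's bundle and using her own close option. Their scores are at least $1-\ell-\delta$.

The $h$ agents left out are now all loose. Apply Lemma 4.1 with $\varepsilon=1/10$, taking $R$ to be the members of $S$ that were not replaced. Its hypotheses hold because $n-|R|\le2h$, $\ \ell\le\delta/40$, and $K=2000/(\delta\varepsilon)$. ∎

### 4.2 Slots and Pairs

Fix an agent $r$ with options $\mu_1,\dots,\mu_n$ and bundles $C_1,\dots,C_n$. We regard each index $k$ as a placeholder agent, called a *slot*, whose only option is $\mu_k$. Assignments may include slots. An agent *$\eta$-fits* slot $k$ if one of her options is $\eta$-close to $\mu_k$.

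For a positive integer $D$, call $r$ an *$(\eta,D)$-reference* if $\sum_aD_\eta(a,r)\le Dn$. Given such a reference and a parameter $\delta\ge\eta$, we use the following terms.

- A slot is *popular* if at least $9n/10$ agents $\eta$-fit it.
- An agent is *typical* if she $\eta$-fits at least $9n/10$ slots.
- An agent is an *outlier* if she $\delta$-fits fewer than $n/2$ slots. We write $Z$ for the set of outliers.

At most $10D$ slots are unpopular, and at most $10D$ agents are atypical. Outliers are atypical, so $|Z|\le10D$. The next lemma replaces slots by real agents.

**Lemma 4.3.** *Let $\delta,\varepsilon\in(0,1/10]$ and $\eta\le\delta/1000$, and fix an $(\eta,D)$-reference. Let $A$ be a set of agents, let $O$ be a set of popular slots with $|O|=|\mathcal N\setminus(A\cup Z)|$, and let $F\ge0$.*

*(a) Suppose that $|A|+F+20D\le n/10$, and let $O'\subseteq O$ have size at most $F$. Then $\mathcal N\setminus(A\cup Z)$ can be matched to $O$ so that typical agents $\eta$-fit their slots, while atypical agents $\delta$-fit their slots and avoid $O'$.*

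*(b) Suppose that an assignment for $A\cup O$ gives score at least $1/2+\varepsilon$ to each agent, at least $1/2+\varepsilon+\eta$ to each slot, and at least $1-\delta/100$ to all but at most $F$ slots. If $n\ge4000(|A|+F+10D)/(\delta\varepsilon)$, then $\mathcal N$ has an assignment with all scores at least $1/2+\min\{\delta,\varepsilon\}/80$.*

*Proof.* (a) At most $|A|+10D$ slots lie outside $O$. Each atypical agent to be matched $\delta$-fits at least $n/2$ slots, so these agents can be matched greedily into $O\setminus O'$.

The remaining agents and slots, joined by $\eta$-fitting, form a bipartite graph with equal sides of size at least $9n/10$. Each vertex misses at most $n/10$ vertices of the other side. By Hall's theorem there is a perfect matching.

(b) Apply (a), with $O'$ the set of slots whose score is below $1-\delta/100$. Each matched agent takes the bundle of her slot and uses her close option. All scores are then at least $1/2+\varepsilon$.

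Let $R$ be the set of typical agents matched outside $O'$. Their scores are at least $1-\delta/80$, and $n-|R|\le|A|+F+10D$. Each outlier has more than $n/2$ options that are $\delta$-far from all slots, and hence $\delta/2$-far from all options assigned to $R$. Lemma 4.1, with parameter $\delta/2$, inserts the agents of $Z\setminus A$. ∎

**Lemma 4.4.** *Let $K_1=2\cdot10^9K_0$, let $\gamma\in(0,\eta_0]$, and let $T$ be as in Lemma 4.2. Suppose that the average of $D_\gamma(a,b)$ over $T^2$ exceeds $K_1h$, and that $n/h$ is large enough in terms of $\gamma$. Then $\mathcal N$ has an assignment with all scores at least $1/2+\gamma/3200$.*

*Proof.* Put $\eta=\eta_0$, $D=2K_0h$ and $U=20000D/\eta$. Every member of $T$ is an $(\eta,D)$-reference, and we may assume $|T|\ge n/2$.

*Candidates.* For $(r,a,b)\in T^3$, count the triples of options, one from each of these agents, that are pairwise $\eta$-close and have largest pairwise distance above $\gamma$. Their number is at least
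$$D_\gamma(a,b)-D_\eta(a,b)-D_\eta(a,r)-D_\eta(b,r).$$
By symmetry, the largest distance is attained between $a$ and $b$ in at least a third of all these triples.

So we can fix a reference $r\in T$ with at least $(K_1/3-K_0)h|T|^2$ *candidates*. A candidate is a triple $(a,b,k)$ such that $a,b\in T$ have options $u,u'$ with
$$d(u,\mu_k),\ d(u',\mu_k)\ \le\ d(u,u')\in(\gamma,\eta].$$
The triple determines $u$ and $u'$, and necessarily $a\neq b$. We call $B(u)\cup B(u')$ its *territory*.

Discard a candidate if $\mu_j(B(u))>\eta$ or $\mu_j(B(u'))>\eta$ for some $j\ne k$. This can happen only for a slot $j$ that the agent concerned does not $\eta$-fit, and each such slot spoils at most $1/\eta$ of her options. Thus each pair $(a,b)$ loses at most $2K_0h/\eta$ candidates, and at least $U|T|^2$ candidates remain.

A uniformly random remaining candidate uses a given slot with probability at most $1/U$, and a given agent with probability at most $4/U$. Its territory contains a given item with probability at most $2/U$.

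*Sampling.* Draw $20D$ candidates independently. A draw with slot $k$ *receives* all of $C_k$. It also receives an item $g\in C_j$ of its territory, with $j\ne k$, if both of the following hold:

- $g$ lies in no other drawn territory;
- the $\mu_j$-weights of the other drawn territories sum to at most $\eta$.

Condition on one draw and put $d=d(u,u')$. By the union bound and Markov's inequality, each item of its territory is withheld with probability at most $40D/U+40D/(\eta U)\le1/250$. Each of $u,u'$ has weight at most $d$ outside $C_k$. So each loses more than $d/40$ with probability at most $0.16$. The draw shares an agent or a slot with another draw with probability at most $180D/U<0.01$.

Call a draw *successful* if none of these three events occurs. This has probability above $1/2$, so some outcome has at least $10D$ successful draws. Keep exactly $10D$ of them.

*The assignment.* The sets received by the kept draws are disjoint. Indeed, the territory of a draw with slot $j$ has $\mu_j$-weight at least $1-\eta$, so no other kept draw receives an item of $C_j$. Every other received item lies in just one territory.

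Split each received set between its two agents using Lemma 2.2. Each of them scores at least $1/2+d/20-d/40\ge1/2+\gamma/40$.

Give every unused slot $j$ what remains of $C_j$. It loses at most $3\eta$: if some kept draw receives an item of $C_j$, then that draw's territory has $\mu_j$-weight at most $2\eta$, and all other territories together have at most $\eta$.

Let $A$ be the set of the $20D$ paired agents. At least $n-20D$ popular slots are unused, so we can choose $O$ among them with the size required by Lemma 4.3. Apply part (b) of that lemma with $\delta=1/10$, $\varepsilon=\gamma/40$ and $F=0$. ∎

### 4.3 The Potential

We begin with a single item. Put $t=1/1000$. For a finite family $z=(z_j)$ of nonnegative numbers with sum $W$, define
$$Q(z)=\frac1W\sum_{j<j'}z_jz_{j'},\qquad\Phi(z)=\frac{1-t}4\sum_jz_j\log_2\frac W{z_j}+t\,Q(z).$$
Zero entries are ignored, and both functions vanish if $W=0$. We write $(z,a)$ for the family with $a$ appended, and $z_{-j}$ for the family with $z_j$ removed.

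**Lemma 4.5.**

*(a) $Q(z)\le W-z_j$ for every $j$. If $W>0$, then $\sum_jz_j(1-z_j/W)=2Q(z)$.*

*(b) For every $a\ge0$,*
$$0\le t\big(Q(z,a)-Q(z)\big)\le\Phi(z,a)-\Phi(z)\le\tfrac14\big(a+W-tQ(z)\big).$$

*(c) There are shares $x_j\ge0$ with $\sum_jx_j\le1$ and $z_j(1-x_j)\le\Phi(z)-\Phi(z_{-j})$ for all $j$.*

*Proof.* The inequality in (a) follows from $WQ(z)\le z_j(W-z_j)+(W-z_j)^2$. The identity follows by expanding $W^2$.

Let $H$ be the binary entropy function. For $a>0$, direct calculation gives
$$\Phi(z,a)-\Phi(z)=\frac{1-t}4(a+W)\,H\Big(\frac a{a+W}\Big)+t\,\frac{a\,(W-Q(z))}{a+W}. \tag{2}$$
The last fraction equals $Q(z,a)-Q(z)$. It is nonnegative, and it is at most
$$\frac{a\,(W-Q(z))}{a+W-Q(z)}\le\frac{a+W-Q(z)}4.$$
Together with $0\le H\le1$, this proves (b).

For (c), assume by homogeneity that $W=1$ and $z_1\ge z_2\ge\dots>0$. Put $\sigma=\sum_{j\ge3}z_j$ and
$$x_j=\Big(1-\frac{\Phi(z)-\Phi(z_{-j})}{z_j}\Big)^+ .$$
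For $j\le2$, part (a) gives $Q(z_{-j})\le\sigma$. By (2) and the standard inequality $H(p)\ge4p(1-p)$, we get $x_j\le z_j+t\sigma$.

For $j\ge3$ we have $z_j\le1/3$. The function $H(p)/(4p)-(1-p)$ has derivative
$$1+\frac{\log_2(1-p)}{4p^2}\le1-\frac1{4p\ln2}<0$$
on $(0,1/3]$, and its value at $1/3$ exceeds $0.02$. Using only the first term of (2), we get $x_j\le(z_j-0.01)^+\le0.99z_j$.

Altogether, $\sum_jx_j\le1+2t\sigma-0.01\sigma\le1$. ∎

**States.** Fix a reference agent and parameters $0<\gamma\le\theta\le\ell/4$. A *state* consists of:

- a set $A$ of agents, called *movers*, each with one of her options $w_i$;
- a set $O$ of slots, with $w_k=\mu_k$;
- for every item $g$, a random subset $S_g$ of the *players* $A\cup O$.

The players in $S_g$ compete for $g$. A slot may be absent only on a small part of its weight:
$$\sum_g\mu_k(g)\Pr[k\notin S_g]\le\theta\qquad\text{for all }k\in O. \tag{3}$$

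For a set $S$ of players, let $W_g(S)$, $Q_g(S)$ and $\Phi_g(S)$ be the values of $W$, $Q$ and $\Phi$ on $(w_j(g))_{j\in S}$. The *potential* and the *waste* of a state are
$$\Psi=\sum_g\mathbb E\big[\Phi_g(S_g)+W_g(A\setminus S_g)\big],\qquad \Lambda=\sum_g\mathbb E\big[2Q_g(S_g)+W_g(A\setminus S_g)\big].$$
Deleting a player $j$, also from every $S_g$, gives another state. Let $\Delta_j\ge0$ be the resulting decrease of $\Psi$. Note that each item has positive weight for at most one slot.

**Lemma 4.6.** *In every state the following hold.*

*(a) The players have an assignment in which each mover $j$ scores at least $1-\Delta_j$, and each slot $k$ scores at least $1-\theta-\Delta_k$. Moreover, $\sum_{k\in O}\Delta_k\le\Psi$.*

*(b) The players have an assignment in which all but at most $4\Lambda/\ell$ of them score at least $1-\ell/2$.*

*Proof.* (a) Divide each item $g$ among $S_g$ using Lemma 4.5(c), and take expectations. The loss of a mover, whether present or absent, is covered by $\Delta_j$. The loss of a slot is covered by $\Delta_k$ when it is present, and by (3) when it is absent. The last claim holds because each item matters to at most one slot and $\Phi\ge0$.

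(b) Divide each item among $S_g$ in proportion to the weights instead. By Lemma 4.5(a), the losses not covered by (3) sum to $\Lambda$. So at most $4\Lambda/\ell$ players lose more than $\theta+\ell/4$. ∎

The next lemma uses disjointness in an essential way. Each slot that a newcomer fits costs her exactly one option, and it gives way on all her other options.

**Lemma 4.7.** *Take a state with $n-e$ players, where $e\ge1$, and an agent $i\notin A$. Let $J$ be the set of slots in $O$ that she $\gamma$-fits, and put*
$$\nu=n-|J|=e+|A|+|O\setminus J|.$$
*There is a state with $i$ as an additional mover, and the same other players, whose potential is larger by at most*
$$\frac12-\frac{e+t\Lambda/2}{4\nu}+\frac\gamma\theta .$$
*The last term can be omitted if $O=\emptyset$.*

*Proof.* Exactly $\nu$ options of $i$ are $\gamma$-far from all slots in $J$. Call them *available*. For each $k\in J$, the bundles of the available options have total $\mu_k$-weight at most $\gamma$.

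For an available option $w$ with bundle $B$, put $f_k=\mu_k(B)/\theta\le1$ for $k\in J$. Add $i$ with option $w$ and make two changes.

1. For $g\in B$, replace $S_g$ by $(S_g\setminus J)\cup\{i\}$.
2. For $k\in J$ and $g\in C_k\setminus B$, whenever $k\notin S_g$, replace $S_g$ by $\{k\}$ with probability $f_k$.

For $k\in J$, the left side of (3) is now at most $\mu_k(B)+(1-f_k)\theta=\theta$. For the other slots it is unchanged. So the result is a state. We bound the increase of $\Psi$, summed over all available options.

The second change costs at most $f_kW_g(A)$ at item $g$. Its total cost is at most $(\gamma/\theta)|A|\le(\gamma/\theta)\nu$.

For the first change, write $S=S_g$ and $S'=S\setminus J$. By Lemma 4.5(b),
$$\begin{aligned}\Phi_g(S'\cup\{i\})-\Phi_g(S)&\le\tfrac14\big(w(g)+W_g(S')-tQ_g(S')\big)-t\big(Q_g(S)-Q_g(S')\big)\\&\le\tfrac14\big(w(g)+W_g(S')-tQ_g(S)\big).\end{aligned}$$

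By Lemma 4.5(a), the quantity $W_g(S')-tQ_g(S)$ is nonnegative for every item. The available bundles are disjoint, so we may bound its total by summing over all items:
$$\begin{aligned}\sum_g\mathbb E\big[W_g(S_g\setminus J)-tQ_g(S_g)\big]&\le|A|+|O\setminus J|-\sum_g\mathbb E\big[W_g(A\setminus S_g)+tQ_g(S_g)\big]\\&\le\nu-e-t\Lambda/2 .\end{aligned}$$
The terms $w(g)$ sum to $\nu$. So the first change has total cost at most $(2\nu-e-t\Lambda/2)/4$. Averaging over the $\nu$ available options proves the lemma. ∎

Put $\lambda=t\ell/8$. We will twice use the implication
$$h\le e+4\Lambda/\ell\quad\Longrightarrow\quad e+t\Lambda/2\ge\lambda h. \tag{4}$$

**Lemma 4.8.** *$\mathcal N$ has an assignment with all scores at least $1/2+\lambda h/(4n)$.*

*Proof.* Take a state of minimum potential with $A=\mathcal N$ and $O=\emptyset$. It exists by compactness. Delete any agent $i$, and let $\Lambda$ be the waste of the remaining state. By Lemma 4.6(b) and the definition of the deficit, $h\le1+4\Lambda/\ell$.

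By Lemma 4.7 and (4), agent $i$ can be added back at cost at most $1/2-\lambda h/(4n)$. Minimality gives $\Delta_i\le1/2-\lambda h/(4n)$. Now apply Lemma 4.6(a). ∎

### 4.4 Nearly Identical Options

We now fix the remaining constants:
$$K_2=K_0+K_1,\qquad K_3=10K_2\big\lceil\exp(240K_2/\lambda)\big\rceil,\qquad\theta=\frac\lambda{100K_3},\qquad\gamma=\theta^2 .$$

**Lemma 4.9.** *Suppose that there is a $(\gamma,K_2h)$-reference, and that $n/h$ exceeds a sufficiently large absolute constant. Then $\mathcal N$ has an assignment with all scores at least $1/2+\theta/80$.*

*Proof.* Use the terms of Section 4.2 with $\eta=\gamma$, $D=K_2h$ and $\delta=\ell/2$. Call an agent *eligible* if she $\gamma$-fits all but at most $2D$ slots. At least $n/2$ agents are eligible, and none of them is an outlier.

Call a state *admissible* if its movers are eligible, its slots are popular, and it has exactly $n-|Z|$ players. Let $V(M)$ be the minimum potential of an admissible state with at most $M$ movers.

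*Choosing the number of movers.* Put $M_0=10D$ and $M_1=K_3h$. Take $M_0$ eligible movers and $n-|Z|-M_0$ popular slots, and set $S_g=O$ for all $g$. This shows that $V(M_0)\le M_0$.

There is an integer $M\in[M_0,M_1)$ with
$$V(M)-V(M+1)\le\frac{\lambda h}{24M}. \tag{5}$$
Otherwise, summing over $M$ would give $M_0>\frac{\lambda h}{24}\ln(M_1/M_0)\ge10K_2h=M_0$. Fix such an $M$ and a state attaining $V(M)$.

*Bounding the marginals.* Delete any player $j$. The remaining state has $n-e$ players, where $e=|Z|+1$. Let $\Lambda$ be its waste, and take the assignment of Lemma 4.6(b).

Replace its slots by agents who $\delta$-fit them. This is possible by Lemma 4.3(a), applied with $F=0$ and with $A$ consisting of the movers and one further agent outside $Z$. All but at most $e+4\Lambda/\ell$ agents now score at least $1-\ell/2-\delta=1-\ell$. Hence $h\le e+4\Lambda/\ell$, and (4) applies.

Now use Lemma 4.7 to add an eligible agent who is not a mover. For her,
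$$\nu\le(10D+1)+M+2D\le3M.$$
The new state is admissible and has at most $M+1$ movers. Therefore
$$V(M+1)\le V(M)-\Delta_j+\frac12-\frac{\lambda h}{12M}+\theta .$$
Combining this with (5) and $M\le K_3h$ gives
$$\Delta_j\le\frac12-\frac\lambda{24K_3}+\theta\le\frac12-3\theta .$$

*Completing the assignment.* By Lemma 4.6(a), the players of our state have an assignment with all scores at least $1/2+2\theta\ge1/2+\theta+\gamma$.

Moreover, $\sum_{k\in O}\Delta_k\le V(M)\le M_0$ and $\theta\le\delta/200$. So all but at most $F=200M_0/\delta$ slots score at least $1-\delta/100$. The numbers $|A|$, $F$ and $D$ are at most absolute constants times $h$. Lemma 4.3(b), with $\varepsilon=\theta$, finishes the proof. ∎

**Proof of Theorem 1.2.** Choose an absolute constant $K_4\ge2K_0$ so that $n\ge K_4h$ meets the size requirements of Lemmas 4.4 and 4.9, for the $\gamma$ fixed above. If $n<K_4h$, Lemma 4.8 gives all agents a score of at least $1/2+\lambda/(4K_4)$.

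Otherwise apply Lemma 4.2. Either all agents score at least $1/2+10^{-6}$, or we obtain the set $T$. If the average of $D_\gamma$ over $T^2$ exceeds $K_1h$, apply Lemma 4.4.

In the remaining case, some $r\in T$ satisfies $\sum_{a\in T}D_\gamma(a,r)\le K_1hn$. The agents outside $T$ add at most $K_0hn$ to this sum. So $r$ is a $(\gamma,K_2h)$-reference, and Lemma 4.9 applies.

Values are at least scores, so the theorem holds with
$$c=\min\{10^{-6},\ \gamma/3200,\ \theta/80,\ \lambda/(4K_4)\}.$$
∎

**Proof of Corollary 1.3.** Take the allocation of Theorem 1.2. Apply Theorem 2.1 to the clauses that attain the agents' fractional values. In every outcome, agent $i$ loses at most $(c/2)\,\mathsf{MMS}_i$.

For $n\ge1/c$ we have $(1/2+c/2)(2-1/n)\ge1+c/4$. So Theorem 1.1 applies with $\alpha=\beta=1/2+c/2$ and $\varepsilon=c/4$. Its instances satisfy the bound on item values once $m\ge96n/c^2$. Values of $m$ that are not multiples of $n$ are handled by adding worthless items. ∎

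Finally, we show that Theorem 1.2 is specific to the maximin-share. With equal entitlements, the *anyprice share* is the largest $z$ such that some distribution over bundles of value at least $z$ contains each item with probability at most $1/n$. The following instance appears for $n=8$ in [11], where it serves a different purpose.

**Observation 4.10.** *For $n\ge2$ agents with XOS valuations, fractional allocations cannot guarantee more than $n/(2n-2)$ of the anyprice share.*

*Proof.* Take $n-1$ colors with $n$ items each, and give every agent one clause per color, counting the items of that color. A random set of $n-1$ items of a random color shows that the anyprice share is at least $n-1$. In any fractional allocation, two agents have their best clauses in the same color. One of them gets at most $n/2$. ∎

## 5 Future Directions

We have not shown that the trade-off in Theorem 1.1 can be attained.

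**Question 1.** For small items and $\beta\le1/2$, can polynomially many demand queries approach $\beta$-MMS ex-post together with $\min\{1-1/e,\,1-\beta\}$-MMS ex-ante?

The best guarantee for fractional allocations now lies between $1/2+c$ and $1-1/e$.

**Question 2.** Does a fractional $(1-1/e)$-MMS allocation always exist?

Our allocations divide items in arbitrary proportions, whereas the lottery of [2] needs only halves.

**Question 3.** Can half-integral allocations guarantee more than half of the maximin-share?

## References

[1] H. Akrami, S. Barman, A. Eden, M. Feldman, A. Fiat, Y. Gal-Tzur, S. Rammohan and A. Sethia. Fair division via resource augmentation. arXiv:2502.09377.

[2] H. Akrami, K. Mehlhorn, M. Seddighin and G. Shahkarami. Randomized and deterministic maximin-share approximations for fractionally subadditive valuations. NeurIPS 2023. arXiv:2308.14545.

[3] M. Babaioff, T. Ezra and U. Feige. On best-of-both-worlds fair-share allocations. WINE 2022.

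[4] A. Badanidiyuru, S. Dobzinski and S. Oren. Optimization with demand oracles. EC 2012. arXiv:1107.2869.

[5] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119(6), 2011.

[6] Y. Chen, Y. Feng, W. Hu, S. Li and R. Zhang. Santa Claus and weighted Nash social welfare with subadditive valuations. arXiv:2611.05229.

[7] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1), 2009.

[8] U. Feige. On best of both worlds allocations with subadditive valuations. arXiv:2609.33588.

[9] U. Feige and V. Grinberg. Fair allocations with subadditive and XOS valuations. EC 2025.

[10] U. Feige and V. Grinberg. On MMS, APS and XOS. EC 2026. arXiv:2605.08859. The limit $1/3$ is in the proceedings version, as reported in [11].

[11] U. Feige and S. Rashkovits. Approximate APS allocations for XOS valuations by maximizing price-margins. arXiv:2612.42896.

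[12] M. Ghodsi, M. Hajiaghayi, M. Seddighin, S. Seddighin and H. Yami. Fair allocation of indivisible goods: Beyond additive valuations. *Artificial Intelligence*, 303:103633, 2022.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

[14] B. Li and A. Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073.
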